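# Every non-commuting receiver has a classical opponent that makes the private information non-additive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tikku, Berta and Renes showed by example that the private information of a wiretap channel with classical input can be non-additive when only one receiver is quantum. We determine which quantum receivers allow this. Fix a classical-quantum channel, with finite input alphabet and finite-dimensional output, to one of the receivers, and let the channel to the other be classical. If the output states commute, the private capacity is single-letter. If they do not, we prove that for every $n$ there is a classical opponent for which the private information of $n$ uses vanishes while the private capacity is positive. This holds both when the quantum receiver is the legitimate one and when it is the adversary. The opponent depends on $n$, but its alphabet does not. It is an erasure channel with input-dependent erasure probability in the first case, and has one output bit in the second. In particular, no fixed number of uses detects positive capacity for wiretap channels built from an input bit, an output bit and a qubit.

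## 1 Introduction

Many capacity formulas of quantum Shannon theory involve a limit over the number of channel uses. That this limit is needed is known from particular channels and constructions [1–3]. Such examples show that non-additivity is possible, but say little about which channels can cause it. We settle this question for wiretap channels with a classical sender and a single quantum receiver.

In a wiretap channel $\mathcal W$ with classical input, Alice chooses a letter $X$, the legitimate receiver Bob obtains a system $B$, and the adversary Charlie obtains a system $C$. The private capacity $\mathrm P(\mathcal W)$ is the largest rate at which Alice can send messages that Bob can decode and about which Charlie learns asymptotically nothing. In terms of the private information
$$\mathrm P_1(\mathcal W):=\max_{p_{VX}}\ I(V:B)-I(V:C),\tag{1}$$
it is given by [4, 5]
$$\mathrm P(\mathcal W)=\sup_n\tfrac1n\,\mathrm P_1(\mathcal W^{\otimes n}).\tag{2}$$
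When both receivers are classical, $\mathrm P=\mathrm P_1$ [6]. Tikku, Berta and Renes [7] found channels with $\mathrm P_1=0<\mathrm P$ in which only Bob is quantum, and others in which only Charlie is. In both cases the quantum receiver gets one of two non-orthogonal pure states.

We ask which classical-quantum channels can play this role. One might expect that very mixed or nearly commuting states behave classically, or at least that a few uses suffice for them. Our main result rules out both possibilities. Take any finite family of finite-dimensional states that do not all commute, and give it to either receiver. Then for every $n$ there is a classical channel to the other receiver such that
$$\mathrm P_1(\mathcal W^{\otimes n})=0<\mathrm P(\mathcal W).\tag{3}$$
So for a fixed quantum receiver, either one use gives the capacity against every classical opponent, or no fixed number of uses even decides whether the capacity is positive.

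For the quantum Charlie example of [7], Hayashi and Salek recently certified a violation at two uses and found better encoders numerically at three and four uses [8]. Effects at arbitrary block length are known for quantum channels whose adversary holds the whole environment, a model different from ours. There, Cubitt et al. [9] proved the analogue of (3) for the quantum capacity, using channels of growing dimension. Elkouss and Strelchuk [10] showed that the private information can be superadditive at any number of uses. Bhalerao et al. [11] obtained both effects in fixed dimension, with qubit depolarizing channels. Their statement on the private capacity concerns low noise, where one use already gives a positive rate. Our result concerns the detection of private capacity in fixed dimension, needs no entanglement, and characterizes all the receivers for which the effect occurs.

Like [11], we argue at the edge of the zero-capacity region. Vanishing private information is a comparison of Fisher informations. Vanishing capacity forces the same comparison for a different quantum Fisher information, and most of the work lies in showing that the two stay strictly apart on every tensor power.

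Section 2 sets up notation, and Section 3 derives the Fisher information conditions. Sections 4 and 5 treat quantum Bob and quantum Charlie. The longer arguments are in the appendices.

## 2 Setting

### 2.1 Systems

All alphabets and dimensions are finite. A classical-quantum channel $\mathcal N$ maps letters $x$ to states $\rho_x$ on a space $\mathcal H$, which we take to be the support of $\sum_x\rho_x$. For a string $x\in X^n$ we put $\rho_x:=\rho_{x_1}\otimes\dots\otimes\rho_{x_n}$, and for a real vector $c$ on $X^n$ we put $\rho(c):=\sum_xc(x)\rho_x$. Likewise, $\mathcal Z(c)$ denotes the image of $c$ under $n$ uses of a classical channel $\mathcal Z$. A pair $(p,d)$ of real vectors is *admissible* if $p\ge0$ and $d$ vanishes wherever $p$ does.

### 2.2 Entropies and Fisher informations

Entropies $H$ and mutual informations $I$ are in nats. Let $\sigma\ge0$ have eigenvalues $\sigma_i$, and let $\Delta$ be Hermitian with entries $\Delta_{ij}$ in the eigenbasis of $\sigma$. Define
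$$\chi_\mu(\Delta|\sigma):=\sum_{i,j}\frac{|\Delta_{ij}|^2}{\mu(\sigma_i,\sigma_j)},$$
with $0/0=0$ and $c/0=\infty$ for $c>0$. Here $\mu$ is the arithmetic, logarithmic or geometric mean,
$$\mathrm a(u,v)=\frac{u+v}2,\qquad \ell(u,v)=\frac{u-v}{\ln u-\ln v},\qquad \mathrm g(u,v)=\sqrt{uv},$$
extended by continuity. These are monotone metrics in the sense of Petz [14]. For classical arguments they coincide, and we write $\chi$. We use four elementary facts.

**(F1)** For $b>0$ we have $\chi_\mu(a\Delta|b\sigma)=a^2b^{-1}\chi_\mu(\Delta|\sigma)$, and
$$\chi_\mu(\Delta+a\sigma|\sigma)=\chi_\mu(\Delta|\sigma)+2a\operatorname{Tr}\Delta+a^2\operatorname{Tr}\sigma.$$
If $\sigma$ is a state, then $\chi_\mu(\Delta|\sigma)\ge\operatorname{Tr}\Delta^2$.

**(F2)** We have $\chi_{\mathrm a}\le\chi_\ell\le\chi_{\mathrm g}$. When $\chi_\ell$ is finite, each inequality is an equality exactly if $[\Delta,\sigma]=0$, because the means of distinct positive numbers are strictly ordered.

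**(F3)** With $O$ Hermitian in the first formula and arbitrary in the second,
$$\chi_{\mathrm a}(\Delta|\sigma)=\sup_O\ 2\operatorname{Tr}\Delta O-\operatorname{Tr}\sigma O^2,$$
$$\chi_\ell(\Delta|\sigma)=\int_0^1\sup_O\Big[2\operatorname{Re}\operatorname{Tr}\Delta O-u\operatorname{Tr}\sigma OO^\dagger-(1-u)\operatorname{Tr}\sigma O^\dagger O\Big]du.$$
Hence both are jointly convex, subadditive and lower semicontinuous in $(\Delta,\sigma)$, and non-increasing in $\sigma$.

**(F4)** Let $\sigma,\tau\ge0$, let $\Delta$ be supported on the support of $\sigma+\tau$, and let $\Pi$ project onto $\ker\tau$. Then
$$\lim_{M\to\infty}\chi_\mu(\Delta|\sigma+M\tau)=\chi_\mu(\Pi\Delta\Pi|\Pi\sigma\Pi).$$
Indeed, block inversion gives $(\sigma+M\tau)^{-1}\to(\Pi\sigma\Pi)^{-1}$, with inverses taken on supports. Moreover, $1/\mu(1/u,1/v)$ extends continuously by zero to $uv=0$.

### 2.3 Wiretap channels

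As in [7], $\mathcal N/\mathcal Z$ is the wiretap channel with $\mathcal N$ to Bob and $\mathcal Z$ to Charlie, and $\mathcal Y/\mathcal N$ has $\mathcal Y$ to Bob and $\mathcal N$ to Charlie. An *erasure channel* outputs its input or the symbol $?$, with an erasure probability that may depend on the input. We write $\mathrm{BEC}(\varepsilon)$ and $\mathrm{BSC}(p)$ for the usual binary erasure and symmetric channels, and $\mathrm{BPC}(r)$ for the channel with two pure outputs of overlap $r$.

**Definition 1.** A wiretap channel is *$n$-hidden* if it satisfies (3).

Alice can hold some inputs fixed, so an $n$-hidden channel has $\mathrm P_1(\mathcal W^{\otimes k})=0$ for all $k\le n$.

## 3 Properties of the private information

The first lemma is the standard differential form of the less-noisy order [7, 13, 15].

**Lemma 1.** *Let $\mathcal W$ have outputs $\rho^B_x$ and $\rho^C_x$. If $\mathrm P_1(\mathcal W)=0$, then every admissible pair satisfies*
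$$\chi_\ell(\rho^B(d)|\rho^B(p))\le\chi_\ell(\rho^C(d)|\rho^C(p)).$$
*Conversely, if this holds for all strictly positive distributions $p$ and all $d$ with zero sum, then $\mathrm P_1(\mathcal W)=0$.*

*Proof.* Let $f(p)=H(\rho^B(p))-H(\rho^C(p))$. The objective in (1) equals $f(p_X)-\mathbb E_Vf(p_{X|V})$, so $\mathrm P_1=0$ exactly when the continuous function $f$ is convex. In the relative interior of a face of the simplex, the second derivative of $H(\rho(p))$ in direction $d$ is $-\chi_\ell(\rho(d)|\rho(p))$. Fact (F1) extends the inequality to unnormalized $p$ and to $d$ with non-zero sum. ∎

Zero capacity imposes stronger conditions. We obtain them from long versions of the two pre-processing maps of [7]. The first is the parity code: $p^{\otimes k}\pm\varepsilon^kd^{\otimes k}$ is the input distribution when Alice draws her letters from $p\pm\varepsilon d$, with random signs of prescribed parity.

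**Lemma 2 (Parity).** *If $\mathcal Z$ is classical and $\mathrm P(\mathcal N/\mathcal Z)=0$, then for every $n$ and every admissible pair on $X^n$,*
$$\chi_{\mathrm g}(\rho(d)|\rho(p))\le\chi(\mathcal Z(d)|\mathcal Z(p)).$$

*Proof.* Call the two sides $g$ and $e$, and assume $g>0$. Put $\Delta=\rho(d)$ and $\sigma=\rho(p)$. Let $\omega$ take the value $\ln(\sigma_i/\sigma_j)$ with probability $|\Delta_{ij}|^2/(g\sqrt{\sigma_i\sigma_j})$. By symmetry it has mean zero. Let $\Omega$ be a sum of $k$ independent copies of $\omega$. Lemma 1, applied to $(p^{\otimes k},d^{\otimes k})$, gives
$$e^k\ge\chi_\ell(\Delta^{\otimes k}|\sigma^{\otimes k})=g^k\,\mathbb E\frac{\Omega/2}{\sinh(\Omega/2)}\ge g^k\,\mathbb E\exp(-|\Omega|/2)\ge g^k\exp\big(-\tfrac12\sqrt{k\,\mathbb E\omega^2}\big).$$
The last step is Jensen's inequality. Take $k$-th roots and let $k\to\infty$. ∎

The second map is the noisy repetition code of [2], used here with a random noise level.

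**Lemma 3 (Repetition).** *If $\mathcal Y$ is classical and $\mathrm P(\mathcal Y/\mathcal N)=0$, then for every strictly positive distribution $p$ and every real vector $d$ on $X$,*
$$\chi(\mathcal Y(d)|\mathcal Y(p))\le\chi_{\mathrm a}(\rho(d)|\rho(p)).$$

The proof is in Appendix C. In the other direction, Hirche showed that a comparison of this kind at every block length implies zero capacity [13].

## 4 Quantum legitimate receiver Bob

We first give the quantum system to Bob.

**Theorem 1.** *Let $\mathcal N$ be a classical-quantum channel, with finite alphabet and dimension, whose outputs do not all commute. For every $n$ there is an erasure channel $\mathcal Z$ such that $\mathcal N/\mathcal Z$ is $n$-hidden.*

The main case is that of two letters with $[\rho_0,\rho_1]\ne0$. It rests on the fact that a non-commuting pair does not produce new commuting pairs in its tensor powers.

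**Lemma 4.** *If $\rho_0,\rho_1\ge0$ do not commute, then the products $\rho_x\rho_{x'}$ with $x,x'\in\{0,1\}^n$ are linearly independent. In particular, $[\rho(p),\rho(d)]=0$ only if $p$ and $d$ are linearly dependent.*

*Proof.* Tensor products of independent families are independent, so take $n=1$. If a non-trivial relation $\sum h_{ab}\rho_a\rho_b=0$ exists, its adjoint is also a relation, so we may take $h$ Hermitian. Its real part is non-zero, since otherwise the states would commute. Taking the trace shows that $\operatorname{Re}h$ is orthogonal to the positive definite matrix $(\operatorname{Tr}\rho_a\rho_b)_{ab}$, so it is indefinite. In a suitable real basis $A,B$ of the span, the relation therefore reads
$$AB+BA+ic\,[A,B]=0,\qquad c\in\mathbb R.$$
In the eigenbasis of $A$, some $B_{jk}\ne0$ connects eigenvalues $A_j\neq A_k$. This entry gives $A_j+A_k+ic(A_j-A_k)=0$. Hence $c=0$, and $A$ and $B$ anticommute. Then $A^2B^2$ is positive and non-zero, while anticommutation gives $\operatorname{Tr}A^3B^2=\operatorname{Tr}A^2B^3=0$. Thus $\operatorname{Tr}A^2B^2(\rho_0+\rho_1)=0$, which is impossible because $\rho_0+\rho_1$ is positive definite on $\mathcal H$. ∎

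To define Charlie's channel, we first split off any part of Bob's output that simply announces the input. For $u\in\{0,1\}$ let $D_u:=\ker\rho_{1-u}$. Put $F_u:=D_u$ if $D_u$ is invariant under $\rho_u$, and $F_u:=\{0\}$ otherwise. Since $\rho_u$ is injective on $D_u$, the space $F_u$ lies in the range of $\rho_u$, and so is orthogonal to $D_{1-u}$. Hence
$$\mathcal H=F_0\oplus F_1\oplus F_?$$
is an orthogonal decomposition that both states respect. Their restrictions $\rho'_0,\rho'_1$ to the remainder $F_?$ still do not commute. By construction, for each $u$,
$$\ker\rho'_{1-u}\ \text{ is either zero or not invariant under }\rho'_u.\tag{4}$$

Let $\mathcal Z_0$ be the erasure channel obtained by measuring this decomposition. Let $\mathcal Z_t$ be the erasure channel that is noiseless with probability $t$ and acts as $\mathcal Z_0$ otherwise. For pairs on $\{0,1\}^n$ we abbreviate
$$b(d|p):=\chi_\ell(\rho(d)|\rho(p)),\quad g(d|p):=\chi_{\mathrm g}(\rho(d)|\rho(p)),\quad e_t(d|p):=\chi(\mathcal Z_t(d)|\mathcal Z_t(p)).$$
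Disclosing which branch of $\mathcal Z_t$ acted only splits outputs into outputs with proportional likelihoods, and this leaves $\chi$ unchanged. Therefore
$$e_t=\sum_{T\subseteq\{1,\dots,n\}}t^{|T|}(1-t)^{n-|T|}\,e^T,\tag{5}$$
where $e^T$ belongs to the channel that is noiseless on $T$ and equals $\mathcal Z_0$ elsewhere.

**Lemma 5.** *Suppose that $t>0$ and $\mathrm P(\mathcal N/\mathcal Z_t)=0$. For every $n$ there is $c>0$ such that $b(d|p)\le(1-c)\,e_t(d|p)$ for all strictly positive distributions $p$ and zero-sum vectors $d$ on $\{0,1\}^n$.*

For states of full rank this follows by compactness, because $b<g\le e_t$ for $d\neq0$ by Lemmas 4 and 2. For singular states both sides can diverge near the boundary of the simplex. Appendix A gives the general proof.

*Proof of Theorem 1.* Consider two letters first. By (2) and continuity of the mutual information, the set of $t\in[0,1]$ with $\mathrm P(\mathcal N/\mathcal Z_t)=0$ is closed. It contains $t=1$, where Charlie sees the input. Let $t_*$ be its minimum.

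We have $t_*>0$. Indeed, $\mathcal Z_0$ is a measurement of Bob's output, so $e_0\le b$ by data processing and Lemma 1. For one use, with $p$ uniform and $d=(1,-1)$, (F2) gives $b<g$. Lemma 2 then shows that $\mathrm P(\mathcal N/\mathcal Z_0)>0$.

For $t<t_*$, equation (5) gives $e_t\ge(t/t_*)^ne_{t_*}$. Take $c$ from Lemma 5 at $t_*$, and choose $t<t_*$ with $(t/t_*)^n\ge1-c$. Then $b\le e_t$, so the private information of $n$ uses vanishes by Lemma 1. The capacity is positive because $t<t_*$.

For a larger alphabet, call two non-commuting letters $0$ and $1$. Let $\mathcal Z$ act as $\mathcal Z_t$ on them and transmit all other letters perfectly. The capacity is positive, since Alice may use only $0$ and $1$. To bound the private information, let $J$ record the positions and values of the other letters in $X^n$. Charlie knows $J$, and giving it to Bob can only help him, so
$$I(V:B^n)-I(V:Z^n)\le I(V:B^n|J)-I(V:Z^n|J).$$
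Each value of $J$ leaves at most $n$ uses of the two-letter channel, so the right side is at most zero. ∎

## 5 Quantum adversarial receiver Charlie

We now give the quantum system to Charlie. The reduction to two letters is no longer available, because Alice can use the remaining letters to confuse him.

**Theorem 2.** *Let $\mathcal N$ be a classical-quantum channel, with finite alphabet and dimension, whose outputs do not all commute. For every $n$ there is a classical channel $\mathcal Y$ with two output symbols such that $\mathcal Y/\mathcal N$ is $n$-hidden.*

We find Bob's channel by duality. Let $\mathcal V$ be the real span of the $\rho_x$, and let $K$ be their convex hull. By (F1) and (F3),
$$\|\delta\|_\mu:=\min_{\sigma\in K}\chi_\mu(\delta|\sigma)^{1/2},\qquad\mu\in\{\mathrm a,\ell\},$$
defines two norms on $\mathcal V$. By (F2), their duals satisfy $\|m\|^*_\ell\le\|m\|^*_{\mathrm a}$ for every linear functional $m$ on $\mathcal V$. In Appendix B we prove the following.

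**Lemma 6.** *If the two norms coincide, then the $\rho_x$ commute.*

*Proof of Theorem 2.* By Lemma 6 there is a functional $m$ with
$$\|m\|^*_\ell<\|m\|^*_{\mathrm a}=1.\tag{6}$$
Put $m_x:=m(\rho_x)$. Since $\|\rho_x\|_\ell\le1$, we have $|m_x|<1$. Let $\mathcal Y_\lambda$ output $y=\pm1$ with probability $(1+y\lambda m_x)/2$. For $\lambda$ near $1$, all these probabilities are positive. We show that $\mathcal Y_\lambda/\mathcal N$ is $n$-hidden for every $\lambda>1$ close enough to $1$.

*The capacity is positive.* For $\lambda>1$ there are $p$ and $d$ with $\lambda^2m(\rho(d))^2>\chi_{\mathrm a}(\rho(d)|\rho(p))$. By (F1) and (F3), this persists if we mix $p$ with a little of the uniform distribution. The Cauchy–Schwarz inequality gives $\chi(\mathcal Y_\lambda(d)|\mathcal Y_\lambda(p))\ge\lambda^2m(\rho(d))^2$. Lemma 3 now shows that $\mathrm P(\mathcal Y_\lambda/\mathcal N)>0$.

*An observable for Charlie.* There is a Hermitian $O$ with
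$$\operatorname{Tr}\rho_xO=m_x,\qquad s_x:=\operatorname{Tr}\rho_xO^2\le1\qquad\text{for all }x.\tag{7}$$
To see this, let $\sigma\in K$ be positive definite. On all Hermitian operators, the norm $\chi_{\mathrm a}(\cdot|\sigma)^{1/2}$ has dual norm $(\operatorname{Tr}\sigma O^2)^{1/2}$. By (6) and the Hahn–Banach theorem, some $O$ representing $m$ has $\operatorname{Tr}\sigma O^2\le1$. Mixing with a positive definite element of $K$ shows that the infimum over such $O$ is at most $1$ for every $\sigma\in K$. The minimax theorem gives $\inf_O\max_{\sigma\in K}\operatorname{Tr}\sigma O^2\le1$. This infimum is attained, since the sublevel sets are compact.

*A strict inequality for $n$ uses.* For $\Delta\in\mathcal V^{\otimes n}$, Bob's output vector is
$$\Delta^\lambda(y):=\operatorname{Tr}\Big[\Delta\bigotimes_{i=1}^n\frac{1+y_i\lambda O}2\Big].$$
We claim that
$$\chi(\Delta^1|\sigma^1)<\chi_\ell(\Delta|\sigma)\tag{8}$$
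for every $\sigma=\rho(p)$, with $p$ any distribution on $X^n$, and every traceless non-zero $\Delta\in\mathcal V^{\otimes n}$.

The claim implies the theorem. The function $\chi_\ell(\Delta|\sigma)-\chi(\Delta^\lambda|\sigma^\lambda)$ is lower semicontinuous in $(\lambda,\sigma,\Delta)$. At $\lambda=1$ it is positive on the compact set of such pairs with $\operatorname{Tr}\Delta^2=1$. It therefore stays positive for $\lambda$ near $1$, and Lemma 1 applies.

Suppose that (8) fails for some pair. Write $\varphi:=\Delta^1/\sigma^1$ as a multilinear polynomial in $y_1,\dots,y_n$. Let $\Phi:=\varphi(O_1,\dots,O_n)$, where $O_i$ acts on the $i$-th system. This substitution is an instance of the signed lifts of Zhu and Wang [12]. With $\mathbb E_x$ the expectation over the output of $\mathcal Y_1$ on input $x$,
$$\operatorname{Tr}\Delta\Phi=\chi(\Delta^1|\sigma^1)=\sum_xp(x)\,\mathbb E_x\varphi^2.$$
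For a single letter, the Gram matrices of $(1,O)$ and of $(1,y)$ satisfy
$$0\le\begin{pmatrix}1&m_x\\m_x&s_x\end{pmatrix}\le\begin{pmatrix}1&m_x\\m_x&1\end{pmatrix}.$$
Let $\varphi_i$ be the coefficient of $y_i$ in $\varphi$, a polynomial in the other variables. Taking tensor products of the Gram matrices, and replacing the $i$-th factor first, gives
$$\mathbb E_x\varphi^2-\operatorname{Tr}\rho_x\Phi^2\ge(1-s_{x_i})\,\mathbb E_x\varphi_i^2\ge0\tag{9}$$
for every string $x$ and every $i$. Hence
$$\chi_{\mathrm a}(\Delta|\sigma)\ge2\operatorname{Tr}\Delta\Phi-\operatorname{Tr}\sigma\Phi^2\ge\chi(\Delta^1|\sigma^1)\ge\chi_\ell(\Delta|\sigma)\ge\chi_{\mathrm a}(\Delta|\sigma),$$
and equality holds throughout. This has two consequences.

First, $\Delta$ commutes with $\sigma$ by (F2), and $\Phi$ attains the supremum in (F3), so $\sigma\Phi+\Phi\sigma=2\Delta$. In the eigenbasis of $\sigma$, this shows that $\Phi$ has no entries between distinct eigenvalues. Thus
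$$\sigma\Phi=\Delta.\tag{10}$$

Second, the left side of (9) vanishes when $p(x)>0$. All of Bob's outputs have positive probability, so $s_{x_i}=1$ whenever $p(x)>0$ and $\varphi$ depends on $y_i$. The two Gram matrices agree at all these positions.

The function $\varphi$ has mean zero and positive second moment, so it is not constant. Say it depends on $y_1$, and write $\Phi=1\otimes\Phi_0+O\otimes\Phi_1$. The agreement of the Gram matrices gives
$$\operatorname{Tr}\sigma(1\otimes\Phi_1^2)=\sum_xp(x)\,\mathbb E_x\varphi_1^2>0.$$
So there is a joint eigenprojector $E$ of $O_2,\dots,O_n$ with $\operatorname{Tr}\sigma(1\otimes E)>0$, on which $\Phi_0$ and $\Phi_1$ take values $\alpha$ and $\beta\ne0$.

Let $\tau$ be the normalization of $\operatorname{Tr}_{2\dots n}[\sigma(1\otimes E)]$. It is a mixture of states $\rho_x$ with $s_x=1$, so $\tau\in K$ and $\operatorname{Tr}\tau O^2=1$. The same partial trace applied to (10) shows that $\tau(\alpha+\beta O)\in\mathcal V$. Hence $\delta:=\tau O$ lies in $\mathcal V$. In particular it is Hermitian, so $O$ commutes with $\tau$, and
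$$m(\delta)=\chi_\ell(\delta|\tau)=\operatorname{Tr}\tau O^2=1.$$
This gives $\|m\|^*_\ell\ge1$, contradicting (6). ∎

Commuting states form a classical channel. Together with [6], the two theorems therefore give the following characterization.

**Corollary 1.** *For a classical-quantum channel $\mathcal N$ with finite alphabet and dimension, the following are equivalent.*

1. *The outputs of $\mathcal N$ commute.*
2. *$\mathrm P(\mathcal N/\mathcal Z)=\mathrm P_1(\mathcal N/\mathcal Z)$ for every classical $\mathcal Z$.*
3. *$\mathrm P(\mathcal Y/\mathcal N)=\mathrm P_1(\mathcal Y/\mathcal N)$ for every classical $\mathcal Y$.*
4. *For some $n$, no channel $\mathcal N/\mathcal Z$ with classical $\mathcal Z$ is $n$-hidden.*
5. *For some $n$, no channel $\mathcal Y/\mathcal N$ with classical $\mathcal Y$ is $n$-hidden.*

The building blocks of [7] already show the full effect.

**Corollary 2.** *For every $0<r<1$ and every $n$, there are $\varepsilon$ and $p$ such that $\mathrm{BPC}(r)/\mathrm{BEC}(\varepsilon)$ and $\mathrm{BSC}(p)/\mathrm{BPC}(r)$ are $n$-hidden.*

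*Proof.* For $\mathrm{BPC}(r)$ we have $F_0=F_1=\{0\}$, so $\mathcal Z_t=\mathrm{BEC}(1-t)$. For the second channel, it suffices to check (6) for the functional with $m_0=-m_1$ and $\|m\|^*_{\mathrm a}=1$. If $\|m\|^*_\ell=1$, some pair has $\chi_\ell(\delta|\sigma)=m(\delta)^2=1\le\chi_{\mathrm a}(\delta|\sigma)$. By (F2) and Lemma 4, $\delta=\pm\sigma$, so $|m_0|=|m_1|=1$. Then (7) makes the two states eigenvectors of $O$ with different eigenvalues, which contradicts $r>0$. ∎

## 6 Discussion

We showed that, for finite alphabets and dimensions, a quantum receiver has single-letter capacity against all classical opponents only if it is itself classical. Moreover, one use cannot be replaced by any other fixed number. The opponents are tuned to lie close to the zero-capacity region, and other opponents, such as degraded ones, still give additive channels.

Finiteness of the alphabet is needed in Theorem 2. Suppose that Alice may choose any qubit state for Charlie. Then $\mathrm P_1=0$ forces Bob's distribution to depend only on the average state. Bob's channel is then a measurement of Charlie's system, and the capacity vanishes.

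In [7], parity codes helped a quantum Bob and repetition codes helped against a quantum Charlie, and the authors asked whether this is accidental. Lemmas 2 and 3 give a general reason for the pairing. The first raises the relevant Fisher information of the quantum receiver from $\chi_\ell$ to $\chi_{\mathrm g}$, and the second lowers it to $\chi_{\mathrm a}$. We have not shown that the opposite pairings never help.

Our proofs use compactness and give no bound on the hidden rates. It would be interesting to know how the largest capacity of an $n$-hidden channel depends on $n$ and on the size of the commutators $[\rho_x,\rho_{x'}]$.

## A The strict inequality for quantum Bob

### A.1 Common kernels

**Lemma 7.** *Let $\rho'_0,\rho'_1$ be as in Section 4. Let $S\subseteq\{0,1\}^k$, let $\Pi$ project onto $\bigcap_{s\in S}\ker\rho'_s$, and let $\Delta=\rho'(d)$. If $\rho'_s\Delta\Pi=0$ for some $s\in S$, then $\Delta\Pi=0$.*

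*Proof.* The spaces $D'_u:=\ker\rho'_{1-u}$ intersect trivially. Choose a basis of $F_?$, not necessarily orthogonal, that contains bases of both. The kernel of $\rho'_x$ is spanned by the product basis vectors whose $i$-th factor lies in $D'_{1-x_i}$ for some $i$. The range of $\Pi$ is therefore a sum of non-zero subspaces of the form
$$\bigotimes_{i\in T}D'_{u_i}\otimes\bigotimes_{i\notin T}F_?.$$
Fix one of them. For $w_i\in D'_{u_i}$ and any $v$,
$$\Delta\Big(\bigotimes_{i\in T}w_i\otimes v\Big)=\bigotimes_{i\in T}\rho'_{u_i}w_i\otimes\Delta^uv,\qquad\Delta^u:=\sum_{x:\,x_T=u}d(x)\,\rho'_{x_{T^c}}.$$
We can choose $w_i$ with $\rho'_{s_i}\rho'_{u_i}w_i\ne0$. If $s_i=u_i$, any non-zero $w_i$ will do, and otherwise we use (4). The hypothesis then gives $\rho'_{s_{T^c}}\Delta^u=0$. By Lemma 4, $\Delta^u=0$, so $\Delta$ vanishes on the subspace. ∎

### A.2 Proof of Lemma 5

Write $e=e_t$. By (F2) and Lemma 2, $b\le g\le e$ on all admissible pairs. Suppose that the lemma fails. Then there are pairs $(p_k,d_k)$ as in its statement with $b/e\to1$. Scale them so that $\sum_xd_k(x)^2/p_k(x)=1$. Data processing gives $e\le1$, so $e-b\to0$.

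*Separating the scales.* Pass to a subsequence on which all $d_k(x)/\sqrt{p_k(x)}$ converge, and all ratios $p_k(x)/p_k(x')$ converge in $[0,\infty]$. Group together strings whose ratio has a finite positive limit. Order the groups $A_1,A_2,\dots$ so that their weights $w_{j,k}:=p_k(A_j)$ satisfy $w_{j+1,k}/w_{j,k}\to0$. The limits
$$p^j:=\lim_k\frac{p_k1_{A_j}}{w_{j,k}},\qquad d^j:=\lim_k\frac{d_k1_{A_j}}{\sqrt{w_{j,k}}}$$
exist, and $p^j$ is positive on $A_j$. Some $d^j$ is non-zero, and $d^1$ has zero sum.

Let $S_j:=A_1\cup\dots\cup A_{j-1}$ and put
$$b_j(M):=b(d^j\,|\,p^j+M1_{S_j}).$$
Define $g_j(M)$ and $e_j(M)$ in the same way. We write the argument $\infty$ for the limit $M\to\infty$.

Fix $M>0$. The vectors $q_{j,k}:=p_k1_{A_j}+Mw_{j,k}1_{S_j}$ satisfy $\sum_jq_{j,k}\le(1+o(1))p_k$. By (F1), (F3) and continuity at fixed support,
$$b(d_k|p_k)\le(1+o(1))\sum_jb(d_k1_{A_j}|q_{j,k})\longrightarrow\sum_jb_j(M).$$
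So the upper limit of $b(d_k|p_k)$ is at most $\sum_jb_j(\infty)$.

For Charlie, assign each output $z$ to the first group $A_j$ that can produce it. Its term in $e(d_k|p_k)$ tends to $\mathcal Z_t(d^j)(z)^2/\mathcal Z_t(p^j)(z)$. These are exactly the terms of $e_j(M)$ that survive as $M\to\infty$. Hence
$$e(d_k|p_k)\to\sum_je_j(\infty),\qquad e_j(M)=e_j(\infty)+O(1/M).$$
Since $e-b\to0$ and $b_j\le e_j$, we conclude that
$$b_j(\infty)=e_j(\infty)\quad\text{for all }j.\tag{11}$$

*Equality forces commutation.* Fix $j$ with $d^j\ne0$, and write $p,d,S$ for $p^j,d^j,S_j$. Put $\sigma=\rho(p)$, $\Delta=\rho(d)$ and $\tau=\rho(1_S)$, and let $\Pi$ project onto $\ker\tau$. Since $b_j$ is non-increasing, (11) gives
$$0\le g_j(M)-b_j(M)\le e_j(M)-e_j(\infty)=O(1/M).\tag{12}$$
By (F4) and (F2), it follows that
$$b_j(\infty)=\chi_\ell(\Pi\Delta\Pi|\Pi\sigma\Pi),\qquad[\Pi\Delta\Pi,\Pi\sigma\Pi]=0.\tag{13}$$

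The rate in (12) gives more. The operator $\sigma+M\tau$ has $\operatorname{rank}\tau$ eigenvalues of order $M$, whose spectral projector $Q_M$ tends to $1-\Pi$. Its other non-zero eigenvalues are of order $1$. All terms of $g_j(M)-b_j(M)$ are non-negative. For one eigenvalue of each kind, the coefficient $1/\mathrm g-1/\ell$ is at least a constant times $M^{-1/2}$ for large $M$. Thus (12) gives $\|Q_M\Delta(1-Q_M)\|_2^2=O(M^{-1/2})$, and in the limit
$$(1-\Pi)\Delta\Pi=0.\tag{14}$$

*Evaluating Bob's side.* All these operators are block diagonal, with blocks $F_f:=\bigotimes_iF_{f_i}$ labelled by $f\in\{0,1,?\}^n$. On a non-zero block, $\rho_x$ vanishes unless $x$ agrees with $f$ outside the erased positions. In that case we call $x$ compatible with $f$. For compatible $x$, the block of $\rho_x$ is a fixed positive definite operator tensored with $\bigotimes_{i:f_i=?}\rho'_{x_i}$.

If some $s\in S$ is compatible with $f$, then (14) and Lemma 7 give $\Delta\Pi=0$ on $F_f$. This block contributes nothing to $b_j(\infty)$. Otherwise $\Pi=1$ on $F_f$. Then (13) and Lemma 4 show that $d$ is a multiple of $p$ on the compatible strings, so the block contributes $\mathcal Z_0(d)(f)^2/\mathcal Z_0(p)(f)$. In the notation of (5), this says
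$$b_j(\infty)=\sum_{f:\ \mathcal Z_0(1_S)(f)=0}\frac{\mathcal Z_0(d)(f)^2}{\mathcal Z_0(p)(f)}=e^\emptyset_j(\infty).\tag{15}$$

*Charlie does strictly better.* Data processing gives $e_j^T(\infty)\ge e^\emptyset_j(\infty)$ for every $T$. For the full set,
$$e_j^{\{1,\dots,n\}}(\infty)=\sum_f\sum_{x\in A_j}\mathcal Z_0(f|x)\frac{d(x)^2}{p(x)}.$$
By the Cauchy–Schwarz inequality, each $f$ contributes at least as much here as in (15). For the fully erased string, which has positive probability for every $x$, it contributes strictly more. If $S\ne\emptyset$, this string is absent from (15). If $S=\emptyset$, then $d$ is non-zero with zero sum, so it is not proportional to $p$.

Since $t>0$, equation (5) yields $e_j(\infty)>e_j^\emptyset(\infty)=b_j(\infty)$. This contradicts (11). ∎

## B The two norms for quantum Charlie

We prove Lemma 6. Suppose that the norms coincide. For $\delta\in\mathcal V$, let $\sigma\in K$ minimize $\chi_\ell(\delta|\cdot)$. Then
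$$\|\delta\|_{\mathrm a}^2\le\chi_{\mathrm a}(\delta|\sigma)\le\chi_\ell(\delta|\sigma)=\|\delta\|_{\mathrm a}^2.$$
So $\sigma$ commutes with $\delta$ and also minimizes $\chi_{\mathrm a}(\delta|\cdot)$.

Fix a vertex $\rho$ of the polytope $K$, and let $\Pi$ project onto its kernel. We show that $\rho$ commutes with all of $K$. This suffices, because the vertices span $\mathcal V$.

### B.1 Directions that vanish on the kernel

We first show that
$$\nu\in\mathcal V,\quad\Pi\nu\Pi=0\quad\Longrightarrow\quad[\rho,\nu]=0.\tag{16}$$
Subtracting a multiple of $\rho$, we may assume that $\nu$ is traceless. On the space $\mathcal U$ of these traceless operators, $\chi_{\mathrm a}(\cdot|\rho)$ is finite and defines an inner product. The cone $\mathcal T$ generated by $K-\rho$ is closed and contains no line, because $\rho$ is a vertex of a polytope. Hence the polar cone of $\mathcal T\cap\mathcal U$ spans $\mathcal U$, and we may assume that $\nu$ lies in this polar cone.

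Take $\delta=\rho+\varepsilon\nu$, and write its minimizer as $\sigma=\rho+\varepsilon\eta_\varepsilon$ with $\eta_\varepsilon\in\mathcal T$. By (F1), the inequality $\chi_{\mathrm a}(\delta|\sigma)\le\chi_{\mathrm a}(\delta|\rho)$ becomes
$$\chi_{\mathrm a}(\nu-\eta_\varepsilon|\sigma)\le\chi_{\mathrm a}(\nu|\rho).$$
Thus $\eta_\varepsilon$ is bounded, and it has a limit point $\eta\in\mathcal T$ as $\varepsilon\downarrow0$. Lower semicontinuity gives $\chi_{\mathrm a}(\nu-\eta|\rho)\le\chi_{\mathrm a}(\nu|\rho)$. Finiteness of the left side forces $\eta\in\mathcal U$. As $\nu$ has non-positive inner product with $\eta$, the inequality then forces $\eta=0$. Finally,
$$0=[\sigma,\delta]=\varepsilon[\rho,\nu-\eta_\varepsilon]+O(\varepsilon^2)$$
gives $[\rho,\nu]=0$.

### B.2 General directions

Let $\tau\in K$ and $\alpha:=\operatorname{Tr}\Pi\tau$. Take $\delta=\rho-\varepsilon\tau$, with minimizer $\sigma$. Comparing with the state $(\rho+\varepsilon\tau)/(1+\varepsilon)$ and using (F1) and (F4), we get
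$$\chi_{\mathrm a}(\delta|\sigma)\le(1+\varepsilon)\big[1-3\varepsilon+4\varepsilon\,\chi_{\mathrm a}(\tau|\tau+\rho/\varepsilon)\big]=1-2\varepsilon+4\alpha\varepsilon+o(\varepsilon).\tag{17}$$

For small $\varepsilon$, the operator $\delta$ has $\operatorname{rank}\rho$ positive eigenvalues of order $1$, and the others lie in $[-\varepsilon,0]$. The projector $Q$ onto these small eigenvalues is $\Pi+O(\varepsilon)$. Hence
$$Q\delta Q=-\varepsilon\,\Pi\tau\Pi+O(\varepsilon^2),\qquad\|\delta\|_1=1-\varepsilon+2\alpha\varepsilon+O(\varepsilon^2).$$
Let $\delta_i$ and $\sigma_i$ be the eigenvalues in a common eigenbasis, and note that $\sigma_i=0$ implies $\delta_i=0$. By (17),
$$\sum_i\frac{(|\delta_i|-\sigma_i)^2}{\sigma_i}=\chi_{\mathrm a}(\delta|\sigma)-2\|\delta\|_1+1=o(\varepsilon).$$
It follows that $\sigma\to\rho$. For the small eigenvalues, $u:=\big||\delta_i|-\sigma_i\big|$ satisfies $u^2\le o(\varepsilon)(\varepsilon+u)$, so $u=o(\varepsilon)$. Thus $Q\sigma Q=-Q\delta Q+o(\varepsilon)$. Since $\sigma$ commutes with $Q$ and $\Pi(1-Q)=O(\varepsilon)$, we obtain
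$$\Pi\sigma\Pi=\varepsilon\,\Pi\tau\Pi+o(\varepsilon).$$

The linear map $\nu\mapsto\Pi\nu\Pi$ on $\mathcal V$ has a bounded right inverse on its range. We can therefore write $\sigma=\rho+\varepsilon\tau+\nu_\varepsilon+o(\varepsilon)$, where $\nu_\varepsilon\in\mathcal V$, $\Pi\nu_\varepsilon\Pi=0$ and $\nu_\varepsilon\to0$. By (16), $\nu_\varepsilon$ commutes with $\rho$, so
$$0=[\sigma,\delta]=2\varepsilon[\tau,\rho]+o(\varepsilon).$$
Hence $[\tau,\rho]=0$. ∎

## C Positive capacity from repetition codes

We prove Lemma 3. The argument uses the Gaussian scaling familiar from local asymptotic normality [16], and ends with a version of Hardy's uncertainty principle [17].

By (F1) we may assume that $d$ has zero sum. Put $\sigma=\rho(p)>0$, $\Delta=\rho(d)$ and $J=\chi(\mathcal Y(d)|\mathcal Y(p))$. Lemma 1 covers the case $\Delta=0$. Otherwise, scale $d$ so that $\chi_{\mathrm a}(\Delta|\sigma)=4$, and suppose for a contradiction that $J>4$.

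*The code.* Choose $\gamma>2$ and $\beta>0$ with $\beta J/(1+2\beta)>\gamma$. Let $G$ be a standard normal variable. By dominated convergence there is $\kappa>0$ with
$$\mathbb E\ln\big(1+\kappa e^{\beta G^2}\big)+\frac{\kappa}{\sqrt{1+2\beta}}\int_{\mathbb R}\exp\Big[\Big(\gamma-\frac{\beta J}{1+2\beta}\Big)u^2\Big]du\le\frac14.\tag{18}$$
Fix $R>0$, and put $w(u):=\kappa^2e^{\gamma u^2}$ and $W:=\int_{-R}^Rw$. Let $V$ be a bit with $\Pr[V=1]=W/(1+W)$. For $V=0$, Alice sends $k$ independent letters drawn from $p$. For $V=1$, she draws $u\in[-R,R]$ with density $w/W$ and sends $k$ independent letters drawn from $p+ud/\sqrt k$. This is a distribution once $k$ is large.

*Bob's uncertainty.* Let
$$\xi:=\frac1{\sqrt{kJ}}\sum_{i=1}^k\frac{\mathcal Y(d)(Y_i)}{\mathcal Y(p)(Y_i)}.$$
Given $u$, it converges in distribution to $G+u\sqrt J$, with bounded fourth moments. The conditional entropy is at most the logarithmic loss of assigning odds $\kappa e^{\beta\xi^2}$ to $V=1$. Using $\ln(1+v)\le v$,
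$$(1+W)H(V|Y^k)\le\mathbb E_0\ln\big(1+\kappa e^{\beta\xi^2}\big)+\frac1\kappa\int_{-R}^Rw(u)\,\mathbb E_ue^{-\beta\xi^2}du.$$
As $k\to\infty$, the right side tends to a value no larger than the left side of (18). It is thus at most $1/2$ for large $k$.

*Charlie's test.* Zero capacity gives $H(V|C^k)\le H(V|Y^k)$. The conditional min-entropy is at most the conditional entropy, so the optimal guessing probability satisfies $1-p_{\rm guess}\le-\ln p_{\rm guess}\le H(V|C^k)$ [18]. Hence there is a test $0\le T\le1$ with
$$1-t(0)+\int_{-R}^Rw(u)\,t(u)\,du\le\frac12,\qquad t(u):=\operatorname{Tr}T\big(\sigma+u\Delta/\sqrt k\big)^{\otimes k}.\tag{19}$$

Let the Hermitian operator $\Lambda$ solve $\Lambda\sigma+\sigma\Lambda=\Delta$. Then $\operatorname{Tr}\sigma\Lambda=0$ and $\operatorname{Tr}\sigma\Lambda^2=1$. If $\psi_0$ purifies $\sigma$, the vectors $\psi_0$ and $\psi_1:=\Lambda\psi_0$ are orthonormal. Define the polynomial
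$$f(z):=\big\langle\psi_0^{\otimes k},\ T\,(\psi_0+z\psi_1/\sqrt k)^{\otimes k}\big\rangle.$$
It satisfies $|f(z)|\le e^{|z|^2/2}$ and $f(0)=t(0)\ge1/2$.

For real $\theta$, the normalized marginal of $\psi_0+\theta\psi_1$ is $\sigma+\theta\Delta+O(\theta^2)$. Because $\sigma>0$, its relative entropy to $\sigma+\theta\Delta$ is $O(\theta^4)$. At $\theta=u/\sqrt k$, Pinsker's inequality shows that the $k$-th tensor powers of these two states are within trace distance $o(1)$, uniformly for $|u|\le R$. The Cauchy–Schwarz inequality then gives $|f(u)|^2\le e^{u^2}(t(u)+o(1))$. By (19), for large $k$,
$$\kappa^2\int_{-R}^Re^{(\gamma-1)u^2}|f(u)|^2du\le1.$$
The constants $\gamma$ and $\kappa$ do not depend on $R$. Letting $R\to\infty$ and applying Montel's theorem, we obtain an entire function $f$ with
$$f(0)\ge\tfrac12,\qquad|f(z)|\le e^{|z|^2/2},\qquad\int_{\mathbb R}e^{(\gamma-1)u^2}|f(u)|^2du<\infty.\tag{20}$$

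*No such function exists.* Write $f(z)+f(-z)=\sum_jc_jz^{2j}$, and consider
$$h(s):=\int_0^\infty\big(f(u)+f(-u)\big)\,e^{-su^2}\,2u\,du.$$
By (20), $h$ is analytic on the half-plane $\operatorname{Re}s>-(\gamma-1)/2$. Since $\gamma>2$, this half-plane contains the closed disc $|s|\le1/2$.

Cauchy's estimate gives $|c_j|\le2(e/2j)^j$ for $j\ge1$, so the series $\sum_jc_j\,j!\,s^{-j-1}$ converges for $|s|>1/2$. Termwise integration shows that it equals $h(s)$ for real $s>1/2$. The two domains cover the plane and have connected intersection. Hence $h$ extends to an entire function that vanishes at infinity. By Liouville's theorem $h=0$, so $2f(0)=c_0=0$. This contradicts (20). ∎
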